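\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{\LARGE\bf Set-Point Regulation with Neuromorphic Vision Sensors:
Counterexamples and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neuromorphic vision sensor reports only relative changes of brightness.
Singh, Yong and Frazzoli stated that an $H_\infty$ controller fed by such a
sensor brings a linear plant within a given tolerance of a set-point
whenever an inequality on the closed-loop DC gains holds. We show that this
statement is false as printed, even for an $H_\infty$-optimal controller,
and we give short proofs of two corrected versions. Both concern solutions
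with positive luminosity and no accumulation of events, under any
stabilizing linear controller. First, the original inequality, with no loss
in the constant, places the long-run time average of every bounded
trajectory, and hence the limit of every convergent one, within the
tolerance. Boundedness follows if the $H_\infty$ small-gain condition is
also assumed. Second, the state itself is ultimately within the tolerance
if the DC gain in the inequality is replaced by a peak gain.
\end{abstract}

\section{Introduction}

A pixel of a Dynamic Vision Sensor (DVS) \cite{dvs} stays silent until its
brightness has changed by a fixed factor, and then reports the direction of
the change. Counting these events recovers the brightness up to a bounded
relative error. The question for control is how large this error may be if
a plant is to be held near a set-point.

\emph{Literature Review.} Singh, Yong and Frazzoli \cite{syf}, building on
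\cite{prequel}, answer this question with an inequality on DC gains
\cite[Thm.~1]{syf}. Their proof uses four lemmas on the estimator, an
auxiliary uncertain system, a generalized plant with two uncertainty
blocks, the small gain theorem and the final value theorem. The last step
treats the relative error as a constant, although it changes as the plant
moves. We know of no other proof. A later article by the same authors
\cite{journal} was not available to us, and our comments concern
\cite{syf} only. Related recent work treats practical stability under
spiking control \cite{eilers} and event-based servoing to a periodic orbit
\cite{mordad}.

The tools used below are classical. Sector bounds for logarithmic
quantizers come from \cite{elia,fu}, and the estimator is that of
\cite{syf}. It is well known that a stable linear system maps averages to
averages through its DC gain; see \cite[Prop.~9]{sadeghi} and
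\cite[Lemma~1]{massas} for periodic inputs. Exponential weighting and the
$L_\infty$ small-gain argument are in \cite{dv}. Ultimate bounds of the
kind in Theorem~\ref{thm:peak} were studied in \cite{khammash,kofman}.

\emph{Contributions.} We cannot prove \cite[Thm.~1]{syf} as printed, because
it is false (Propositions~\ref{prop:osc} and~\ref{prop:scalar}). We prove
instead one version that keeps its inequality and one that keeps its
conclusion. Both apply to any stabilizing linear time-invariant (LTI)
controller, and to solutions with positive luminosity and no accumulation
of events.

Theorem~\ref{thm:dc} keeps the inequality and bounds the time average of
any bounded trajectory. In particular it gives the final-value bound of
\cite{syf} whenever the state has a final value. The proof rests on one
observation: since luminosity is positive, the sector bound is a pair of
\emph{linear} inequalities, and so it survives averaging. A single
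integration then replaces the generalized plant, the loop inversion and the
final value theorem, and it applies to the actual time-varying error.

Theorem~\ref{thm:peak} keeps the conclusion, read as an ultimate bound on
the state. Its inequality uses the integral of the absolute value of the
impulse response in place of the integral of the impulse response.

\emph{Outline.} Section~\ref{sec:problem} recalls the model and the claim.
Section~\ref{sec:design} proves the corrected statements and derives the
event threshold. Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it
induces.

\emph{LTI System.} Let $(A,B,c')$ be stabilizable and detectable. Let $x_d$
be a reachable set-point with $Ax_d$ in the range of $B$, so that a
constant input makes it an equilibrium. In terms of the deviations
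$x\in\mathbb R^n$ and $u$ from this equilibrium, the plant and the
luminosities at the $r$ pixels are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y_i=c'x+D_i,\quad i=1,\dots,r.
\end{equation}
Here $D_i=c'(x_d+\delta x_i)$, where $\delta x_i$ is the offset of pixel
$i$. Put $D=(D_1,\dots,D_r)'$ and $\kappa=\sqrt r\,\|c\|$, so that
$\|y\|\le\kappa\|x\|+\|D\|$.

\emph{DVS Model.} Fix a threshold $h>0$ and a base $b>1$, and let
$\rho=b^{-h}$. Pixel $i$ stores a reference $q_i$, constant between events.
When $y_i/q_i$ reaches $\rho^{-p_i}$ with $p_i=\pm1$, the pixel emits the
polarity $p_i$ and resets to $q_i^+=q_i\rho^{-p_i}=y_i$. As in \cite{syf},
luminosity is positive, and there are known constants $m_i,M_i$ with
\begin{equation}
0<m_i\le q_i(0)\le M_i,\qquad \rho<\frac{y_i(0)}{q_i(0)}<\frac1\rho.
\tag{A1}
\end{equation}

\emph{Combined System.} The polarities drive an estimate $z$ of $y$, given
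in Section~\ref{sec:est}. A finite-dimensional LTI controller $K$ maps
$z-D$ to $u$. We call $K$ \emph{stabilizing} if the loop with $z=y$ is
internally stable, as it is for every $H_\infty$ controller.

A \emph{solution} is a trajectory of the hybrid closed loop on $[0,\infty)$
that satisfies (A1) and has finitely many events in each bounded interval.
We thus set aside the accumulation of events at zero luminosity discussed
in \cite[Remark~5]{syf}. Along a solution, the trigger rule gives
\begin{equation}\label{eq:band}
0<\rho q_i\le y_i\le q_i/\rho\qquad\text{for all }t\ge0.
\end{equation}

Define
\begin{equation}\label{eq:delta}
\delta_i=\frac{M_i-m_i\rho^2}{M_i+m_i\rho^2},\qquad\delta=\max_i\delta_i.
\end{equation}
The claim of \cite[Thm.~1]{syf} is that an $H_\infty$ controller achieves
$\lim_{t\to\infty}\|x(t)\|<\epsilon$ if
\begin{equation}\label{eq:syf}
\delta<\frac{\epsilon}{\|G_2(0)\|\,\|D\|/\sqrt r+\epsilon\|G_1(0)\|},
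\end{equation}
where $G_1,G_2$ are the closed-loop transfer matrices recalled in
Section~\ref{sec:K}.

\begin{problem}
Given a stabilizing $K$ and $\epsilon>0$:
\begin{enumerate}
\item determine in what sense \eqref{eq:syf} guarantees regulation;
\item find a bound on $\delta$, and hence on $h$, under which every
solution has $\limsup_{t\to\infty}\|x(t)\|<\epsilon$.
\end{enumerate}
\end{problem}

\section{Controller Analysis}\label{sec:design}

\subsection{The estimator for $y$}\label{sec:est}

The estimate of \cite[Remark~3]{syf} is constant between events and obeys
\begin{equation}\label{eq:z}
z_i(0)=\frac{2m_iM_i\rho}{M_i+m_i\rho^2},\qquad z_i^+=z_i\rho^{-p_i}.
\end{equation}
We write $w=z-y$ for its error.

\subsection{Error quantification}

\begin{lem}\label{lem:sector}
Along every solution, $-\delta_iy_i\le w_i\le\delta_iy_i$.
\end{lem}

\begin{IEEEproof}
An event multiplies $z_i$ and $q_i$ by the same factor, so $z_i/q_i$ is
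constant. By (A1) and \eqref{eq:band},
\begin{equation}\label{eq:ratio}
\frac{z_i}{y_i}=\frac{z_i(0)}{q_i(0)}\cdot\frac{q_i}{y_i}
\in\left[\frac{z_i(0)\rho}{M_i},\ \frac{z_i(0)}{m_i\rho}\right].
\end{equation}
By \eqref{eq:z}, this interval is $[1-\delta_i,1+\delta_i]$.
\end{IEEEproof}

\subsection{Regulation by $K$}\label{sec:K}

The $i$th input of $K$ is $c'x+w_i$. Let $K$ be stabilizing, and let $\xi$
collect the states of the plant and of $K$. Then
\begin{equation}\label{eq:loop}
\dot\xi=F\xi+Hw,\qquad x=C\xi,
\end{equation}
with $F$ Hurwitz. The impulse response from $w$ to $x$ is $g(t)=Ce^{Ft}H$,
and the transfer matrix is $T(s)=C(sI-F)^{-1}H$.

The matrices $G_{\mathbf w_2z_p}$ and $G_{\mathbf w_1z_p}$ of \cite{syf}
are $G_2=\mathbf 1_r\otimes T$ and $G_1=G_2(I_r\otimes c')$. Hence
$\|G_2(s)\|=\sqrt r\,\|T(s)\|$ and $\|G_1(s)\|=\kappa\|T(s)\|$, and
\eqref{eq:syf} is exactly the case $\gamma=\|T(0)\|$ of
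\begin{equation}\label{eq:cond}
\delta\gamma\,(\kappa\epsilon+\|D\|)<\epsilon.
\end{equation}
Under \eqref{eq:cond}, every finite $N\ge0$ satisfies
\begin{equation}\label{eq:close}
N\le\delta\gamma\,(\kappa N+\|D\|)\ \Longrightarrow\ N<\epsilon.
\end{equation}
Indeed, if $N\ge\epsilon$, division by $N$ would give
$1\le\delta\gamma(\kappa+\|D\|/\epsilon)<1$.

We can now answer the first part of Problem~1. A bar denotes the time
average, $\bar f(t)=\frac1t\int_0^tf(\tau)\,d\tau$.

\begin{thm}\label{thm:dc}
Let $K$ be stabilizing and let \eqref{eq:syf} hold. Then every solution
with $x$ bounded satisfies
\[
\limsup_{t\to\infty}\|\bar x(t)\|<\epsilon.
\]
In particular, if $x(t)$ converges, then
$\lim_{t\to\infty}\|x(t)\|<\epsilon$.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:sector}, $w$ is bounded, and so is $\xi$ because $F$ is
Hurwitz. Averaging \eqref{eq:loop} gives
$F\bar\xi+H\bar w=(\xi(t)-\xi(0))/t$, whence
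\[
\bar x=T(0)\bar w+O(1/t).
\]
Averaging Lemma~\ref{lem:sector} gives
$|\bar w_i|\le\delta\bar y_i=\delta(c'\bar x+D_i)$, whence
\[
\|\bar w\|\le\delta\,(\kappa\|\bar x\|+\|D\|).
\]
Now apply \eqref{eq:close} with $\gamma=\|T(0)\|$ and
$N=\limsup\|\bar x(t)\|$. If $x$ converges, then it is bounded and $\bar x$
has the same limit.
\end{IEEEproof}

For stability, \cite{syf} invokes the small gain theorem. That requires
$\delta\|G_1\|_\infty<1$, whereas \eqref{eq:syf} bounds the gain only at
$s=0$. When the small-gain condition holds, Theorem~\ref{thm:dc} applies to
every solution, as we now check directly.

\begin{prop}\label{prop:bounded}
Let $K$ be stabilizing and let $\delta\|G_1\|_\infty<1$. Then there are
$k,\sigma>0$ such that every solution satisfies
$\|\xi(t)\|\le k\,(e^{-\sigma t}\|\xi(0)\|+\|D\|)$.
\end{prop}

\begin{IEEEproof}
By continuity, choose $\sigma>0$ so that $F_\sigma=F+\sigma I$ is Hurwitz
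and $\beta=\sup_\omega\|T(j\omega-\sigma)\|$ satisfies
$\delta\kappa\beta<1$. From \eqref{eq:loop},
\begin{equation}\label{eq:weighted}
e^{\sigma t}\xi(t)=e^{F_\sigma t}\xi(0)
+\int_0^te^{F_\sigma(t-\tau)}He^{\sigma\tau}w(\tau)\,d\tau.
\end{equation}
Let $[f]_t$ be the $L_2[0,t]$ norm of $e^{\sigma\tau}f(\tau)$. Parseval's
identity and Lemma~\ref{lem:sector} give, respectively,
\begin{align*}
[x]_t&\le k_1\|\xi(0)\|+\beta[w]_t,\\
[w]_t&\le\delta\kappa[x]_t+\delta\|D\|e^{\sigma t}/\sqrt{2\sigma}.
\end{align*}
Thus $[w]_t\le k_2(\|\xi(0)\|+\|D\|e^{\sigma t})$, with $k_1,k_2$
independent of $t$ and of the solution. Apply the Cauchy--Schwarz
inequality to the integral in \eqref{eq:weighted}.
\end{IEEEproof}

For the second part of Problem~1, we replace $T(0)=\int_0^\infty g(t)\,dt$
by the matrix
\[
\Gamma=\int_0^\infty|g(t)|\,dt,
\]
with absolute values taken entry by entry.

\begin{thm}\label{thm:peak}
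Let $K$ be stabilizing and let \eqref{eq:cond} hold with
$\gamma=\|\Gamma\|$. Then every solution satisfies
$\limsup_{t\to\infty}\|x(t)\|<\epsilon$.
\end{thm}

\begin{IEEEproof}
Let $N(t_0,t)$ be the maximum of $\|x\|$ on $[t_0,t]$. On that interval
Lemma~\ref{lem:sector} gives
$|w_i|\le v_i:=\delta(\|c\|N(t_0,t)+|D_i|)$. The response to $w$ from time
$t_0$ is therefore bounded entrywise by $\Gamma v$, and
\[
\|x(t)\|\le\|Ce^{F(t-t_0)}\xi(t_0)\|
+\delta\gamma\,(\kappa N(t_0,t)+\|D\|).
\]
Since $\delta\gamma\kappa<1$, taking $t_0=0$ and maximizing over $[0,t]$
bounds $N(0,t)$ uniformly in $t$. Now let $t\to\infty$, then
$t_0\to\infty$, and apply \eqref{eq:close} to $N=\limsup\|x(t)\|$.
\end{IEEEproof}

\begin{rem}
If all entries in each row of $g$ keep one common sign for all $t$, then
$\|\Gamma\|=\|T(0)\|$. For such loops, \eqref{eq:syf} alone gives the
ultimate bound.
\end{rem}

\begin{rem}
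The auxiliary system of \cite{syf} has $w_i=\Delta_iy_i$ with
$|\Delta_i|\le\delta$ and $y_i$ of either sign. The proofs of
Proposition~\ref{prop:bounded} and Theorem~\ref{thm:peak} use only
$|w_i|\le\delta|y_i|$, so they cover it, even for measurable time-varying
$\Delta_i$. So does the proof of Theorem~\ref{thm:dc} when $x$ converges,
since the average of $|y_i|$ is then $|\bar y_i|+o(1)$.

The final-value computation in \cite{syf} is made for constant $\Delta_i$
and relies on $\delta\|G_1\|_\infty<1$. In that setting the loop is affine
and time-invariant, and Proposition~\ref{prop:bounded} with $D=0$ shows
that its matrix is Hurwitz. Every trajectory then converges, and we recover
the conclusion of \cite{syf} as printed.
\end{rem}

It remains to express \eqref{eq:cond} through the threshold. The following
is the counterpart of \cite[Thms.~2 and~3]{syf}.

\begin{thm}\label{thm:h}
Let $\gamma>0$ and $\delta^*=\epsilon/(\gamma(\kappa\epsilon+\|D\|))$. If
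$\delta^*\ge1$, then \eqref{eq:cond} holds for every $h$. Otherwise it
holds if and only if
\[
h<h^*=\log_b\sqrt{\min_i\Big(\frac{m_i}{M_i}\Big)
\frac{1+\delta^*}{1-\delta^*}}.
\]
Moreover, no choice of $z_i(0)$ gives $|w_i|\le\eta y_i$ with
$\eta<\delta_i$ for all pairs $(q_i(0),y_i(0))$ allowed by {\rm(A1)}.
\end{thm}

\begin{IEEEproof}
Condition \eqref{eq:cond} says that $\delta_i<\delta^*$ for all $i$. By
\eqref{eq:delta}, $\delta_i<1$ and
\[
\frac{1+\delta_i}{1-\delta_i}=\frac{M_i}{m_i\rho^2}
=\frac{M_i}{m_i}\,b^{2h},
\]
which gives the first two assertions. A bound with $\eta<1$ needs
$z_i(0)>0$. The pairs in (A1) bring $z_i(0)/y_i(0)$ arbitrarily close to
both endpoints in \eqref{eq:ratio}, whose quotient is $M_i/(m_i\rho^2)$.
Hence $(1+\eta)/(1-\eta)\ge M_i/(m_i\rho^2)$, that is, $\eta\ge\delta_i$.
\end{IEEEproof}

\section{Counterexamples}\label{sec:examples}

Both examples have one pixel with zero offset, and all computations are
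exact. The closed-loop map of the generalized plant in \cite{syf} is
$\left[\begin{smallmatrix}G_1&G_2\\G_1&G_2\end{smallmatrix}\right]$. Its
$H_\infty$ norm, like that of each block, is a fixed multiple of
$\|T\|_\infty$. The $H_\infty$ problem is therefore to minimize
$\|T\|_\infty$.

Suppose $Av=\mu v$ with $\operatorname{Re}\mu\ge0$ and $c'v=1$. Then
$x=ve^{\mu t}$ and $w=-e^{\mu t}$ solve \eqref{eq:loop} with the controller
at rest, because its input $c'x+w$ vanishes. So $T(\mu)=-v$, and
\begin{equation}\label{eq:lower}
\|T\|_\infty\ge\|v\|\quad\text{for every stabilizing }K.
\end{equation}

\subsection{An optimal controller}

Take $\epsilon=1/3$, $\rho=2/\sqrt5$, $m=M=q(0)=9/\sqrt5$,
$x_d=(-1,0,1)'$, and
\[
A=\begin{bmatrix}0&-\sqrt3&0\\ \sqrt3&0&0\\0&0&1\end{bmatrix},\ \
B=\begin{bmatrix}0\\-\sqrt3\\1\end{bmatrix},\ \
c=\begin{bmatrix}1\\0\\5\end{bmatrix}.
\]
The plant is unstable, controllable and observable, and the set-point is
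admissible since $Ax_d=B$. Here $D=z(0)=4$, $\kappa=\sqrt{26}$ and
$\delta=1/9$.

\begin{prop}\label{prop:osc}
For these data, $K=-1$ is $H_\infty$-optimal and satisfies both
\eqref{eq:syf} and $\delta\|G_1\|_\infty<1$. Yet the solution from
$x(0)=(3/8,0,0)'$ has $\|x(t)\|=3/8>\epsilon$ for all $t$. The same
trajectory occurs under every LTI controller started at rest.
\end{prop}

\begin{IEEEproof}
For $K=-1$, the matrix $F=A-Bc'$ has characteristic polynomial
$\chi(s)=(s+3)(s^2+s+3)$, and
\[
T(s)=-\frac1{\chi(s)}\big(3(s-1),\ -\sqrt3\,s(s-1),\ s^2+3\big)'.
\]
Expanding gives
\[
2-\|T(j\omega)\|^2
=\frac{2(\omega^2-3)^2(\omega^2+8)}{|\chi(j\omega)|^2}\ge0.
\]
Thus $\|T\|_\infty=\sqrt2$, which is optimal by \eqref{eq:lower} with
$\mu=j\sqrt3$ and $v=(1,-j,0)'$. Also $\delta\|G_1\|_\infty=\sqrt{52}/9<1$.
Since $\|T(0)\|=\sqrt2/3<1/2$ and $\kappa<6$,
\[
\delta\|T(0)\|(\kappa\epsilon+D)<\tfrac19\cdot\tfrac12\cdot6=\epsilon,
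\]
which is \eqref{eq:syf}.

Before the first event $z-D=0$, so any LTI controller started at rest gives
$u=0$, and
\[
x(t)=\tfrac38\big(\cos\sqrt3t,\ \sin\sqrt3t,\ 0\big)'.
\]
Then $y$ stays in $[29/8,35/8]$, which lies inside
$(\rho q,q/\rho)=(18/5,9/2)$. So (A1) holds and no event ever occurs.
\end{IEEEproof}

The average of this trajectory tends to zero, in agreement with
Theorem~\ref{thm:dc}. The DC gain gives no information about the
oscillation around it.

\subsection{A scalar plant}

The failure needs neither imaginary poles nor a special initial state. Take
$A=B=c=x_d=1$, $m=M=q(0)=1$ and $\rho=\epsilon=1/2$. Then $D=\kappa=1$,
$\delta=3/5$ and $z=4q/5$.

\begin{prop}\label{prop:scalar}
For these data and $k\ge7$, the controller $K(s)=-(ks+1)/(s-1)$ is
stabilizing and satisfies both \eqref{eq:syf} and $\delta\|G_1\|_\infty<1$.
Its $H_\infty$ cost tends to the infimum as $k\to\infty$. Yet no solution
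with $x(0)\ne1/5$ has $\limsup|x(t)|<\epsilon$.
\end{prop}

\begin{IEEEproof}
The characteristic polynomial is $\chi(s)=s^2+(k-2)s+2$, and
$T(s)=-(ks+1)/\chi(s)$. So $|T(0)|=1/2$, and \eqref{eq:cond} with this gain
reads $9/20<1/2$. Moreover,
\[
|T(j\omega)|^2=\frac{k^2\omega^2+1}{\omega^4+(k^2-4k)\omega^2+4}
\le\frac k{k-4}<\frac1{\delta^2},
\]
while \eqref{eq:lower} gives $\|T\|_\infty\ge1$ for every stabilizing
controller.

Suppose that $y=1+x$ eventually stays in $(1/2,3/2)$. At consecutive events
$y$ equals two different integer powers of $2$, so there are only finitely
many events. After the last one, or from time $0$ if there is none, $z$ is
constant and $(\frac d{dt}-1)^2x=1-z$. The only bounded solution of this
equation is the constant $1-4q/5$. If there was no event, then $x(0)=1/5$.
Otherwise $x=q-1$ just after the last event, so $q=10/9$, which is not an
integer power of $2$.
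\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The DC-gain inequality of \cite{syf} does not give an ultimate bound on the
state. It does bound the long-run average of each bounded solution, and
this follows by averaging the closed-loop equation together with the sector
inequality. The same inequality with $\|\Gamma\|$ in place of $\|T(0)\|$
gives the ultimate bound for every solution.

The resulting threshold is sufficient, but we have not shown that it is
necessary, since the sector discards the lattice structure of the events.
Finding the largest threshold that the hybrid loop tolerates is a natural
next step.

\end{document}
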